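# The Limits of Online Advertising in a Stationary Stream

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the stream advertising model of Ieong, Mahdian and Vassilvitskii, ads are inserted into a feed that the user abandons with probability $q$ after each item or ad. No online algorithm is constant-competitive on arbitrary feeds, and they ask what statistical knowledge of the items can achieve. We answer this question for stationary feeds with arbitrary correlations, comparing expected value to the expected offline optimum. As $q\to0$, the optimal competitive ratio tends to $\Gamma\approx3.146$, the larger root of $\Gamma-\ln\Gamma=2$. The lower bound uses a finite Markov chain, and holds for randomized algorithms that know the chain and see $o(1/q)$ items ahead. The matching algorithm is $\Gamma$-competitive for every $q$, and needs neither lookahead nor knowledge of the distribution. We also show that the corresponding ratio for the greedy algorithm of Ieong et al. is exactly 4, even when its reserve price is tuned to the distribution.

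**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Newsfeed Advertising; Online Matching; Lower Bounds

## 1. INTRODUCTION

A server that places an ad in a feed spends two resources. It uses up the ad, which might have filled a later position. It also uses up some of the user's attention, which lowers the value of every later ad. The server has to weigh both costs before it knows how the feed continues.

Ieong, Mahdian and Vassilvitskii [6] introduced a model of this problem and showed that it has no constant-competitive online algorithm. They also showed that each instance has a reserve price $R$ for which a greedy algorithm, $\mathrm{GREEDY}_R$, is an 8-approximation, and suggested estimating $R$ from past data. Their main open question about the online problem is whether statistical knowledge of the items leads to more competitive algorithms.

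We study this question for *stationary* feeds, those whose distribution looks the same from every starting item. Stationarity describes a user who joins a long-running stream at a moment unrelated to its content, and it is a standard assumption behind the use of past data. It allows any correlation between items, such as a breaking story that produces a run of related posts.

### 1.1 Our Contributions

Let $\Gamma=3.146\ldots$ be the root of $\Gamma-\ln\Gamma=2$ that exceeds 1. Our main result is a lower bound (Theorem 1). For small $q$, there is a stationary Markov feed on which every online algorithm loses a factor of almost $\Gamma$. This holds even if the algorithm is randomized, knows the distribution, and sees $o(1/q)$ items ahead. The scale $1/q$ is the right one, since much longer lookahead brings the ratio close to 1.

We then show that the bound is tight (Theorem 2). A randomized algorithm that knows nothing about the distribution is $\Gamma$-competitive on every stationary feed. Thus, in the worst case over stationary feeds and as $q\to0$, statistical knowledge gives no advantage.

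Finally, on stationary feeds the ratio of $\mathrm{GREEDY}_R$ with the best reserve for the distribution tends to 4 as $q\to0$ (Theorem 3). The reserve $R=0$ already attains this ratio.

Two short examples mark the limits of the setting. Without stationarity, knowing the distribution gives no bounded ratio. If an ad's reward may vary with the preceding item, the optimal ratio on stationary feeds is exactly $1/q$.

## 2. RELATED WORK

For the offline problem, Ieong et al. [6] gave an approximation scheme, and Zhang, Sarpe and Gionis [12] gave fast 2-approximations that process the feed backwards. The online 8-approximation of [6] applies to every feed, but its reserve depends on the realized feed. Our guarantees hold in expectation and need no such advice. We know of no earlier tight bound for the model with random items.

Without quitting, the problem is vertex-weighted online matching, whose optimal ratio is $e/(e-1)$ by Karp, Vazirani and Vazirani [7] and Aggarwal, Goel, Karande and Mehta [1]. Independent draws from a known distribution can help there [4]; see [2] for models with impatient users. Our algorithm modifies the perturbed greedy algorithm of [1], and its analysis builds on the primal-dual argument of Devanur, Jain and Kleinberg [3]. Its reserves are quantiles, a device that goes back to Samuel-Cahn [11].

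Comparisons with an expected offline optimum are known as prophet inequalities. Kessel et al. [8] study a stationary market with Poisson arrivals, and Kim and Perchet [9] study discounted i.i.d. rewards. Both assume independent arrivals. For dependent rewards, the classical hard example is a martingale that occasionally grows by a large factor and otherwise vanishes; see Hill and Kertz [5]. Our construction combines this example with the triangular instance of [7]. The new step is to interrupt the triangular instance at rates that make the two costs of an ad, taken together, offset its reward at every position.

## 3. PROBLEM FORMULATION

There is a known finite set $A$ of ads, with rewards $r_i>0$, and a known quitting probability $q\in(0,1)$. Write $\beta=1-q$. A *feed* is a random sequence $c_1,c_2,\ldots$ of items from a finite set, and each item is *compatible* with some subset of the ads. A *placement* $M$ is a matching of ads to positions in which $(i,j)\in M$ requires $i$ to be compatible with $c_j$. As in [6], its value is
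$$U(M)=\sum_{(i,j)\in M}r_i\,\beta^{\,j+z_j},$$
where $z_j$ counts the ads placed before position $j$. Let $\mathrm{OPT}=\sup_M U(M)$.

An algorithm with *lookahead* $\ell$ decides position $j$ irrevocably after seeing $c_1,\ldots,c_{j+\ell}$. It is *online* if $\ell=0$. We write $\mathrm{ALG}$ for its value, and call it *$\gamma$-competitive* on a feed if $\mathbb E[\mathrm{OPT}]\le\gamma\,\mathbb E[\mathrm{ALG}]$. The feed is *stationary* if $(c_2,c_3,\ldots)$ has the same distribution as $(c_1,c_2,\ldots)$.

Stationarity lets us compare different discount rates. For $0<\eta<1$ define
$$W_\eta=\sup_M\sum_{(i,j)\in M}r_i\,\eta^{\,j-1}.$$

**LEMMA 1.** *For a stationary feed and $0<\eta\le\beta$,*
$$\mathbb E[\mathrm{OPT}]\le\frac{1-\eta}{q}\,\beta\,\mathbb E[W_\eta].$$

PROOF. Clearly $\mathrm{OPT}\le\beta W_\beta$. Let $W_\eta^{(s)}$ denote $W_\eta$ for the feed with its first $s$ items removed. The identity
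$$\beta^{j-1}=\eta^{j-1}+(\beta-\eta)\sum_{s=1}^{j-1}\beta^{s-1}\eta^{j-s-1}$$
gives $W_\beta\le W_\eta+(\beta-\eta)\sum_{s\ge1}\beta^{s-1}W_\eta^{(s)}$. Every $W^{(s)}_\eta$ has expectation $\mathbb E[W_\eta]$, and $1+(\beta-\eta)/q=(1-\eta)/q$. □

Our stationary examples are built from finite irreducible Markov chains started in their stationary distributions. To compute these distributions we use a standard fact: the stationary probability of a state is its expected number of visits during an excursion from a fixed state, divided by the expected length of the excursion.

## 4. WARM UP: TWO VARIANTS

We first show that a constant ratio needs both stationarity and fixed rewards. The examples also introduce the rare jumps used in the main construction.

### 4.1 Feeds That Are Not Stationary

Take ads $1,\ldots,L$ with $r_j=(\epsilon\beta)^{-j}$. Let $K\in\{0,\ldots,L\}$ satisfy $\Pr[K\ge j]=\epsilon^j$ for $j\le L$. Ad $j$ is compatible with position $j$ if $j\le K$, and there are no other compatibilities. Showing only ad $K$ gives $\mathbb E[\mathrm{OPT}]\ge(1-\epsilon)L$.

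A deterministic online algorithm is described by the positions it fills for as long as the run continues. The $s$-th of these contributes exactly $\beta^{s-1}$ in expectation. Hence $\mathbb E[\mathrm{ALG}]\le1/q$, and averaging gives the same bound for randomized algorithms. The ratio is unbounded as $L$ grows, although the distribution is known.

### 4.2 Item-Dependent Rewards

The approximation scheme of [6] also allows an ad's reward to vary from position to position. Online, this extension is costly.

**PROPOSITION 1.** *If the reward of ad $i$ at position $j$ may be any nonnegative function of $i$ and $c_j$, the optimal online ratio on stationary feeds is $1/q$, whether or not the distribution is known.*

PROOF. Let $v$ be the expected largest reward at position 1. Filling only that position earns $\beta v$, while $\mathbb E[\mathrm{OPT}]\le\sum_{j\ge1}\beta^jv=\beta v/q$.

For the lower bound, consider a chain on $\{0,\ldots,L\}$. From $k<L$ it *jumps* to $k+1$ with probability $\epsilon$. In all other cases it moves to 0. There is one ad, with reward $r(k)=\epsilon^{-k}$ after item $k\ge1$ and $r(0)=0$. As $\epsilon\to0$, state $k$ has stationary probability $(1+o(1))\epsilon^k$.

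Fix $T$. For $j\le T$ and $k\ge1$, consider the event that $c_j=k$ and none of the next $T$ transitions is a jump. These events are disjoint, and each contributes at least $(1-o(1))\beta^j$ to $\mathbb E[\mathrm{OPT}]$. Since $T$ is arbitrary, $\liminf_{\epsilon\to0}\mathbb E[\mathrm{OPT}]\ge L\beta/q$.

On the other hand, $\beta^j(r(c_j)+\beta/q)$ is a nonnegative supermartingale. By optional stopping, every online algorithm earns at most $\beta(L+\beta/q)+o(1)$. Now let $L\to\infty$. □

From here on, each ad has one fixed reward.

## 5. THE LOWER BOUND

The hard feed consists of rare *bursts*. During a burst, the set of compatible ads shrinks at random, and the offline optimum can use all of them. Very rarely, a burst is interrupted by a far more valuable one. An online algorithm has to save attention for that possibility, whereas the offline optimum knows which burst will run to completion.

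### 5.1 The construction

Fix integers $n\ge2$, $b>\ell$ and $L\ge1$, and a number $\epsilon\in(0,1)$. Items will come in blocks of length $b$. The blocks serve only to defeat lookahead, and on a first reading one may take $\ell=0$ and $b=1$. Put $B=\beta^b$ and $Q=1-B$.

Let $\mu\in(0,n)$ be the solution of
$$\sum_{m=1}^n\Big(1-\frac\mu m\Big)^+=B\mu.\tag{1}$$
It exists and is unique, since the left side decreases continuously from $n$ to 0 while the right side increases from 0. Set $h_0=0$ and, for $1\le m\le n$,
$$\kappa_m=\Big(1-\frac\mu m\Big)^+,\qquad h_m=\frac{b\kappa_m}{Q},\qquad p_m=\frac{h_m/B-h_{m-1}}{b\mu+h_n}.\tag{2}$$
The $p_m$ are nonnegative because $h_m$ is nondecreasing. They sum to 1, because by (1) their numerators sum to $h_n+(Q/B)\sum_m h_m=h_n+b\mu$.

For each *level* $k=1,\ldots,L$ there are $n$ groups of $b$ ads, all with reward $\epsilon^{-k}$. We define a Markov chain whose states are $\bot$ and the pairs $(k,S)$ with $\emptyset\ne S\subseteq[n]$. State $(k,S)$ is compatible with the ads in the level-$k$ groups indexed by $S$. State $\bot$ is compatible with no ad. The transitions are as follows.

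- From $\bot$, the chain *jumps* to $(1,[n])$ with probability $\epsilon$, and otherwise stays at $\bot$.
- From $(k,S)$ with $k<L$, it *jumps* to $(k+1,[n])$ with probability $\epsilon p_{|S|}$. There are no jumps from level $L$.
- If it does not jump from $(k,S)$, it deletes a uniformly random element of $S$. If that empties $S$, it moves to $\bot$.

This chain is irreducible. Let $X_0,X_1,\ldots$ be its stationary version. To form the feed, replace each $X_t$ by a *block* of $b$ copies, labeled $1,\ldots,b$. Then discard the first $s$ items, where $s$ is independent and uniform on $\{0,\ldots,b-1\}$. The result is a stationary finite-state Markov feed.

The parameters have a simple meaning. When $m$ groups remain, our analysis charges an ad a fraction $\mu/m$ of its reward for the lost supply, and a fraction $\kappa_m$ for the lost attention. These fractions add up to at least 1.

Below, $o(1)$ refers to $\epsilon\to0$ with all other parameters fixed. A burst at a level below $L$ ends in a jump with probability $1-\prod_m(1-\epsilon p_m)=(1+o(1))\epsilon$. An excursion from $\bot$ therefore reaches level $k$ with probability $(1+o(1))\epsilon^k$. Having reached it, the excursion visits each size of $S$ at most once at that level, and does so with probability $1-o(1)$. Its expected length is $1+o(1)$. Hence, for all $k$ and $m$,
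$$\Pr[X_t\text{ has level }k\text{ and }|S|=m]=(1+o(1))\,\epsilon^k.\tag{3}$$

### 5.2 The offline and online values

**LEMMA 2.** $\displaystyle\liminf_{\epsilon\to0}\mathbb E[\mathrm{OPT}]\ge\frac{Lb}{Q}\,nB^{2n+1}.$

PROOF. Fix $T$. For $1\le t\le T$ and $1\le k\le L$, let $E_{t,k}$ be the event that $X_t=(k,[n])$ and none of the next $T+n$ transitions of $X$ is a jump. A state $(k,[n])$ can be entered only by a jump, so these events are disjoint. By (3), $\Pr[E_{t,k}]=(1+o(1))\epsilon^k$.

On $E_{t,k}$, fill each of the blocks $t,\ldots,t+n-1$ with the group that is deleted at its end. This places $nb$ distinct ads, each at a position at most $(t+n)b$ and with fewer than $nb$ ads before it. Their value is at least $nb\,\epsilon^{-k}B^{t+2n}$. Sum over $t$ and $k$, let $\epsilon\to0$, and then let $T\to\infty$. □

**LEMMA 3.** *Let $C=B(b\mu+h_n)/Q$, which depends on neither $L$ nor $\epsilon$. Uniformly over all randomized algorithms with lookahead $\ell$,*
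$$\mathbb E[\mathrm{ALG}]\le C+\frac{Lb}{Q}\Big(\mu+Qn(\mu+1)+\frac{n\ell}{b}\Big)+o(1).$$

PROOF. Let $r(X_t)$ be the reward of the level of $X_t$, with $r(\bot)=0$. By (3), $\mathbb E[r(X_t)]=nL+o(1)$.

We first remove the lookahead. Delete from the algorithm's placement the ads in block 0 and those in the last $\ell$ positions of every other block. Block $t\ge1$ is preceded by at least $(t-1)b$ items, so the deleted ads have expected value at most
$$(b+\ell/Q)\,nL+o(1).\tag{4}$$
The deletion does not lower the value of any remaining ad.

Let $\mathcal F_t$ be generated by $X_0,\ldots,X_t$, the offset $s$, and the algorithm's coins. The remaining ads in block $t$ are determined by $\mathcal F_t$. Let $x_t\in[0,b]$ be their number, and set $\Delta_1=1$ and $\Delta_{t+1}=\Delta_tB\beta^{x_t}$. The pruned placement has value at most $\sum_{t\ge1}\Delta_tx_t\,r(X_t)$.

We bound this sum with a potential. If $X_t=\bot$, let $\Phi_t=C$. If $X_t=(k,S)$, write $m=|S|$ and $r=\epsilon^{-k}$. Let $f\le bm$ be the number of ads compatible with $X_t$ that the pruned placement has not used before block $t$, and let
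$$\Phi_t=C+r\Big(\frac{\mu f}{m}+h_m\Big).$$
We claim that
$$x_t\,r(X_t)+B\beta^{x_t}\,\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t.\tag{5}$$

At $\bot$ we have $x_t=0$, and the left side is at most $B(C+b\mu+h_n)=C$.

At $(k,S)$, write $x=x_t$. A jump has probability at most $\epsilon p_m$, and leads to a potential of at most $C+(r/\epsilon)(b\mu+h_n)$. If there is no jump and $m\ge2$, a uniformly random group is deleted, so the average number of unused ads per surviving group has expectation $(f-x)/m$. If there is no jump and $m=1$, the next potential is $C$. In all cases,
$$\begin{aligned}\mathbb E[\Phi_{t+1}\mid\mathcal F_t]&\le C+r\Big(\frac{\mu(f-x)}m+h_{m-1}+p_m(b\mu+h_n)\Big)\\&=C+r\Big(\frac{\mu(f-x)}m+\frac{h_m}B\Big),\end{aligned}$$
where the equality is (2). The left side of (5) is therefore at most
$$C+r\Big(x+\frac{\mu(f-x)}m+\beta^xh_m\Big)\le\Phi_t+r\big(x\kappa_m-(1-\beta^x)h_m\big).$$
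By concavity, $1-\beta^x\ge xQ/b$ for $0\le x\le b$. Thus $(1-\beta^x)h_m\ge x\kappa_m$, which proves (5).

Multiply (5) by $\Delta_t$, take expectations and sum over $t\ge1$. The sum telescopes, and the potential is nonnegative, so the pruned placement has expected value at most $\mathbb E[\Phi_1]$. By (3) and (1),
$$\mathbb E[\Phi_1]\le C+L\sum_{m=1}^n(b\mu+h_m)+o(1)\le C+L\Big(nb\mu+\frac{b\mu}Q\Big)+o(1).$$
Adding (4) completes the proof. □

It remains to choose the parameters.

**THEOREM 1.** *For every $\gamma<\Gamma$ there is a $\xi>0$ with the following property. Whenever $q(\ell+1)\le\xi$, there is an instance with a stationary finite-state Markov feed on which no algorithm with lookahead $\ell$ is $\gamma$-competitive. This holds even for randomized algorithms that know the distribution of the feed.*

PROOF. Choose $\theta\in(1/\Gamma,1)$ with $1/\theta>\gamma$. As $n\to\infty$,
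$$\frac1n\sum_{m=1}^n\Big(1-\frac{\theta n}m\Big)^+\longrightarrow\int_\theta^1\Big(1-\frac\theta u\Big)du=1-\theta+\theta\ln\theta.$$
The limit is less than $\theta$, because $1<1/\theta<\Gamma$ implies $1/\theta-\ln(1/\theta)<2$. Fix an $n$ for which the left side is less than $\theta$. By (1), we then have $\mu<\theta n$ whenever $B$ is close enough to 1.

Take $\xi<1$ and $b=1+\lfloor\sqrt{\ell/q}\rfloor$. Then $\ell/b\le\sqrt\xi<1$ and $Q\le bq\le\xi+\sqrt\xi$. By Lemmas 2 and 3, taking $L$ large and then $\epsilon$ small makes the ratio of every algorithm exceed any given number below
$$\frac{nB^{2n+1}}{\mu+Qn(\mu+1)+n\ell/b}.$$
For small $\xi$, this expression is at least
$$\frac{(1-Q)^{2n+1}}{\theta+Q(n+1)+\ell/b},$$
which tends to $1/\theta>\gamma$ as $\xi\to0$. □

**Longer lookahead.** The restriction on $\ell$ cannot be dropped. Let $\mathrm{OPT}_T$ be the optimum over the first $T$ positions. Splitting a placement after position $T$ and using stationarity gives $\mathbb E[\mathrm{OPT}]\le\mathbb E[\mathrm{OPT}_T]+\beta^T\,\mathbb E[\mathrm{OPT}]$. An algorithm with lookahead $\ell$ can earn $\mathrm{OPT}_{\ell+1}$. Its ratio is then at most $1/(1-\beta^{\ell+1})$, which tends to 1 as $q\ell\to\infty$.

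## 6. A MATCHING ALGORITHM

The algorithm perturbs the rewards at random, which protects the supply of ads. It also caps the probability of filling each position, which protects the user's attention. For a cap $a\in(0,1]$, let
$$g(y)=e^{(y-1)/a},\qquad\rho=a\,(1-e^{-1/a}).$$

Fix the realized feed. Until the proof of Theorem 2, expectations are over the algorithm's coins only. Write $D_j=\beta^{j+z_j}$ for the discount of position $j$ in the algorithm's run.

**Algorithm 1** ($\mathrm{CAP}_a$)

1. Each ad $i$ draws an independent uniform $y_i\in[0,1]$. Its *offer* is $r_i(1-g(y_i))$.
2. For $j=1,2,\ldots$:
   - Let $u_j$ be the highest offer of an unused ad compatible with $c_j$, or 0 if there is none.
   - Let $F_j(R)=\mathbb E[D_j\mathbf 1\{u_j>R\}]\,/\,\mathbb E[D_j]$, and let the reserve $R_j$ be the least $R\ge0$ with $F_j(R)\le a$.
   - If $u_j>R_j$, place the ad that makes this offer.

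The function $F_j$ averages over all values of the $y_i$. So $R_j$ is determined by $c_1,\ldots,c_j$, and does not depend on the values actually drawn. The offers have no atoms, so $F_j$ is continuous on $[0,\infty)$ and we may ignore ties. In particular, either $R_j=0$ or $F_j(R_j)=a$.

When ad $i$ is placed at position $t$, split its value $D_tr_i$ into $\alpha_i=D_tr_ig(y_i)$ and $\varphi_t=D_tu_t$. Unused ads and empty positions receive 0. Then $\mathrm{ALG}=\sum_i\alpha_i+\sum_j\varphi_j$.

**LEMMA 4.** *Run the algorithm with any nonnegative reserves that do not depend on the $y_i$. Suppose that $R_j=0$ or $F_j(R_j)\ge a$. Then for every ad $i$ compatible with $c_j$,*
$$\mathbb E[\alpha_i+\varphi_j]\ge\rho\,r_i\,\mathbb E[D_j].$$

PROOF. Compare the run with a second run that omits ad $i$ but keeps the other offers and all the reserves. Mark the quantities of the second run with a minus sign. Let $A_t$ and $A_t^-$ be the sets of unused ads before position $t$.

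We claim that $A_t$ consists of $A_t^-$ and at most one extra ad. This is true for $t=1$. If the first run places nothing at $t$, or places an ad from $A_t^-$, then the second run does the same. If the first run places the extra ad, then $A_{t+1}=A_t^-$, and the second run removes at most one ad from this set. The claim follows by induction. It implies $u_j\ge u_j^-$ and $z_j\ge z_j^-$, and hence $D_j\le D_j^-$.

Let $v=\max(u_j^-,R_j)$. Neither $v$ nor $D_j^-$ depends on $y_i$. The two runs agree until $i$ is placed. So if the offer of $i$ exceeds $v$, then $i$ is placed at some $t\le j$, with discount $D_t=D_t^-\ge D_j^-$. Since $ag'=g$,
$$\int_0^1r_ig(y)\,\mathbf 1\{r_i(1-g(y))>v\}\,dy=(\rho r_i-av)^+.$$
Therefore
$$\mathbb E[\alpha_i]\ge\mathbb E\big[D_j^-(\rho r_i-av)^+\big]\ge\mathbb E\big[D_j\big(\rho r_i-a\max(u_j,R_j)\big)\big].$$
For the position, the hypothesis and $a\le1$ give
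$$\mathbb E[\varphi_j]=R_jF_j(R_j)\,\mathbb E[D_j]+\mathbb E\big[D_j(u_j-R_j)^+\big]\ge a\,\mathbb E\big[D_j\max(u_j,R_j)\big].$$
Adding the two inequalities proves the lemma. □

**THEOREM 2.** *On every stationary feed and for every $q$, $\mathrm{CAP}_a$ has competitive ratio at most*
$$\frac{1+a\beta}{a(1-e^{-1/a})}.$$
*For $a=1/\ln\Gamma\approx0.872$ this is at most $\Gamma$.*

PROOF. For a fixed feed, $D_1=\beta$ and
$$\mathbb E[D_{j+1}]=\beta\,\big(1-qF_j(R_j)\big)\,\mathbb E[D_j].$$
Hence $\mathbb E[D_j]\ge\beta\eta^{j-1}$, where $\eta=\beta(1-qa)$. Summing Lemma 4 over the pairs of an arbitrary placement gives $\mathbb E[\mathrm{ALG}]\ge\rho\beta W_\eta$.

Now average over the feed and apply Lemma 1. Since $(1-\eta)/q=1+a\beta$, the ratio is at most $(1+a\beta)/\rho$. For $a=1/\ln\Gamma$,
$$\frac{1+a}{\rho}=\frac{1+\ln\Gamma}{1-1/\Gamma}=\frac{\Gamma-1}{1-1/\Gamma}=\Gamma.\qquad\square$$

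Together, Theorems 1 and 2 show that the optimal online ratio on stationary feeds tends to $\Gamma$ as $q\to0$, with or without knowledge of the distribution.

**Computing the reserves.** For $a=1$ all reserves are zero, and $\mathrm{CAP}_1$ is the algorithm of [1]. Its ratio is at most $2e/(e-1)<3.164$. For $a=1/\ln\Gamma$, sampling gives ratio $\Gamma+O(\delta)$ with an expected number of arithmetic operations polynomial in $|A|$, $1/q$ and $1/\delta$, as follows.

Let $\delta$ be small enough that $a+2\delta\le1$. Stop after position $T$, the least integer with $\beta^T\le\delta$. At position $j$, replay the observed items with fresh offers and the reserves already chosen, and keep each replay with probability $\beta^{z_j}\ge\delta$. The kept values of $u_j$ are independent and have tail function $F_j$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [10], the empirical tail of $K$ such values is uniformly within $\delta$ of $F_j$, except with probability at most $2e^{-2K\delta^2}$. Choose $K$ to make this at most $\delta/T$. Let $R_j$ be the least nonnegative value whose empirical tail is at most $a+\delta$. With probability at least $1-\delta$, every $j\le T$ then satisfies both $F_j(R_j)\le a+2\delta$ and the hypothesis of Lemma 4.

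The proof of Theorem 2 now applies to the first $T$ positions, with $\eta=\beta(1-q(a+2\delta))$. By stationarity, restricting to these positions loses at most a fraction $\eta^T\le\delta$ of $\mathbb E[W_\eta]$. The ratio is thus at most $(1+a+2\delta)/((1-\delta)^2\rho)=\Gamma+O(\delta)$.

## 7. GREEDY WITH A RESERVE PRICE

At position $j$, the algorithm $\mathrm{GREEDY}_R$ of [6] finds the unused compatible ad $i$ of highest reward, and places it if $\beta^jr_i\ge R$. We allow $R$ to be any function of the distribution of the feed, but not of its realization.

**THEOREM 3.** *$\mathrm{GREEDY}_0$ is $(4-2q)$-competitive on every stationary feed. For every $\gamma<4$ and all sufficiently small $q$, there is an instance with a stationary feed on which $\mathrm{GREEDY}_R$ is not $\gamma$-competitive for any $R$.*

PROOF. Consider a pair $(i,j)$ of any placement. Either $\mathrm{GREEDY}_0$ places $i$ at or before $j$, or it fills $j$ with an ad of reward at least $r_i$. In both cases, charge the pair to that ad, whose value is at least $r_i\beta^{2j-1}$. No ad is charged more than twice, so $2\,\mathrm{ALG}\ge\beta W_{\beta^2}$. Lemma 1 gives the ratio $2(1+\beta)=4-2q$.

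For the lower bound, give each level $k=1,\ldots,L$ a *large* ad of reward $(1+\epsilon)\epsilon^{-k}$ and a *small* ad of reward $\epsilon^{-k}$. Item $(k,1)$ is compatible with both, item $(k,2)$ with the large ad only, and item $\bot$ with no ad. The feed is the stationary chain with the following transitions.

- From $\bot$, it jumps to $(1,1)$ with probability $\epsilon$, and otherwise stays.
- From $(k,1)$, it jumps to $(k+1,1)$ with probability $\epsilon$ if $k<L$. If it does not jump, it moves to $(k,2)$.
- From $(k,2)$, it moves to $\bot$.

As in (3), each item of level $k$ has probability $(1+o(1))\epsilon^k$. If $c_j=(k,1)$ and no jump follows, placing the small ad and then the large one earns at least $2\beta^{j+2}\epsilon^{-k}$. The disjoint events used in Lemma 2 therefore give
$$\liminf_{\epsilon\to0}\mathbb E[\mathrm{OPT}]\ge2L\beta^3/q.$$

Fix $T$, and let $\epsilon$ be small enough that $\epsilon(1+\epsilon)<\beta^T$. Given $R$, let $k_0$ be the lowest level whose large ad has reward at least $R$. If there is none, the algorithm earns nothing. Ads below level $k_0$ are never placed, and ads above level $k_0$ meet the reserve at all positions up to $T$. Each of the levels $k_0,\ldots,k_0+T$ contributes at most $2/q+o(1)$ in expectation.

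Now take $k>k_0+T$ and $j\le T$. If $c_j=(k,1)$, the feed must have begun with $(k-j+1,1),\ldots,(k,1)$. The algorithm fills all these positions with large ads, so the discount at $j$ is $\beta^{2j-1}$. If $c_j=(k,2)$ and $j\ge2$, the large ad was used at position $j-1$, and position $j$ stays empty. Accounting separately for $c_1=(k,2)$ and for positions after $T$, level $k$ contributes at most
$$\frac{\beta}{1-\beta^2}+1+\frac{2\beta^T}{q}+o(1).$$

These bounds are uniform in $R$. Choose $T$ large, then $L$ large, and then $\epsilon$ small. The ratio for every $R$ then exceeds any given number below
$$\frac{2\beta^3}{q+\beta/(1+\beta)},$$
and this tends to 4 as $q\to0$. □

## 8. CONCLUSION

On stationary feeds, the optimal online ratio for stream advertising tends to $\Gamma\approx3.146$ as $q\to0$. It is attained without statistical knowledge, and neither knowledge of the distribution nor lookahead $o(1/q)$ improves it. The greedy algorithm with a tuned reserve has ratio 4 in the same limit.

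Several questions remain. Our bounds meet only as $q\to0$, and we do not know the optimal ratio for a fixed $q$. The hard feeds use correlated items and a very wide range of rewards, so better ratios may be possible for independent items or rewards of bounded spread. Finally, the reserves of $\mathrm{CAP}_a$ depend on the reported rewards when $a<1$, and we leave open whether a truthful mechanism can attain $\Gamma$.
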